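\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{Three rounds are almost enough in a caching game\\ with many objects and a large budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the caching game of Alpern \emph{et al.}, a Hider with digging budget $1$ buries $k$ objects in $n$ locations, and a Searcher with digging budget $h$ tries to recover all of them. The Searcher may revise his plan at every instant. We ask how many revisions he really needs, by making him dig in rounds and showing him his finds only at the end of each round. We answer this question as $k\to\infty$ in the range $k^3\le h\le cn/k$, for any fixed $c<1$. With one round the value of the game falls by a factor asymptotic to $\sqrt{2\pi k}$, which solves the non-adaptive game asymptotically in this range. With two rounds it falls by a factor $k^{1/10}$, up to powers of $\log k$. With three rounds the Searcher keeps a fraction $1-o(1)$ of the full value. In contrast, for fixed $k$, a Searcher with fewer than $k$ rounds loses a positive fraction of the value in the limit $h\to\infty$, $n/h\to\lambda\ge k$.
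\end{abstract}

{\bf Keywords:} search, caching, zero-sum game, adaptivity, concentration function

\section{Introduction}

The caching game of Alpern \emph{et al.} \cite{AFOL,AFLC} is played between a Hider, who buries $k$ objects among $n$ locations, and a Searcher, who must dig all of them up. Each player can dig only a limited total depth. One may think of a squirrel and a pilferer, or of a smuggler and an inspector. The Searcher is \emph{adaptive}: every find tells him how much digging the Hider had left for the other objects, and he may act on this at once. The optimal strategies found by Cs\'oka and Lidbetter \cite{CL} for two objects make essential use of this freedom. They have two stages, and the second begins at the very moment the first object appears. At the end of their paper, Cs\'oka and Lidbetter suggest further study of the opposite extreme, in which the Searcher fixes all his depths beforehand.

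A large search is usually organized somewhere between these extremes. Teams are sent out with instructions, they report back, and new instructions are issued. We therefore ask: \emph{how many rounds of digging does the Searcher need?} Since each of the $k$ finds changes what he knows, one might expect the answer to grow with $k$.

For exact optimality it does grow, as we show in Section \ref{sec:general}. Our main result, in Section \ref{sec:main}, is that for asymptotic optimality the answer is three. Suppose $k\to\infty$ and $k^3\le h\le cn/k$, where $h$ is the Searcher's budget and $c<1$ is fixed. Then one round secures a fraction $(1+o(1))/\sqrt{2\pi k}$ of the adaptive value, two rounds secure a fraction $k^{-1/10+o(1)}$, and three rounds secure a fraction $1-o(1)$. In each case we give matching strategies for the two players.

Here is an informal account of these numbers. Measure depth so that the Hider's budget is $k$. To equalize, the Searcher should win against placements whose total depth is within $O(1)$ of $k$. A fixed plan cannot be so selective. The total depth of the $k$-tuples of points that it uncovers is spread over a range of order $\sqrt k$, and most of these tuples are wasted. A final round can correct the total by looking for the last $m$ objects in a layer of thickness $\delta$ at a well-chosen depth. This corrects errors of order $m$, and it is accurate enough if $\delta\sqrt m\lesssim1$. The layer must not be expected to hold unusually many objects, or the Hider would simply avoid such placements, and this forces $m\lesssim\sqrt{k\delta}$. The best choice is $\delta=k^{-1/5}$ and $m=k^{2/5}$, which leaves a factor $\sqrt k/m=k^{1/10}$. An intermediate round can first reduce the error from $\sqrt k$ to $m$, and then nothing is lost.

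\section{Related literature}

The game was solved for two objects in at most three locations in \cite{AFOL}, and the solution for four locations was completed in \cite{CL}. The work closest to ours is that of Cs\'oka \cite{Csoka}. He proved by a volume argument that the value $V$ of the adaptive game always satisfies
\begin{equation}\label{eq:csoka}
V\le \frac{h^k}{\binom{n+k-1}{k}}\le W, \qquad\text{where } W=k!\left(\frac hn\right)^k .
\end{equation}
He also showed that $V\to k!/\lambda^k$ when $k$ is fixed, $h\to\infty$ and $n/h\to\lambda\ge k$. P\'alv\"olgyi \cite{Palvolgyi} proved that the first bound in (\ref{eq:csoka}) is attained for integer $h$ and large $n$, and J\'anosik \emph{et al.} \cite{JMSZ} studied how large $n$ must be. The search strategies in these papers react immediately to each find. We borrow two ideas from \cite{Csoka}. Lemma \ref{lem:volume} is a weighted form of the volume argument, and our Searcher, like Cs\'oka's, deals with decoys by digging to the bottom wherever he has found something.

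The non-adaptive game is considered in \cite{AFOL} and \cite{AFLC}. We know of no earlier asymptotic solution of it for many objects, and of no work on the game with a bounded number of rounds. Rounds are a familiar resource elsewhere in combinatorial search \cite{GV} and in group testing \cite{AJS}. There too, a large first round followed by a small clean-up can be asymptotically optimal \cite{Scarlett,CGHL}, although the payoffs and methods are different. Lemma \ref{lem:irregular} uses the standard principle that a mixture of likelihood ratios is large on every atypical sample; see, for example, \cite{SV}.

\section{The model and main results}\label{sec:main}

\subsection{Game definition and example}

The Hider buries $k$ objects at positive depths in $n$ locations. A location may hold several objects. The depths of the deepest objects in the occupied locations must sum to at most $1$.

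An \emph{$r$-round strategy} for the Searcher works as follows. In each round he names a depth for every location, no smaller than the one he named before, and digs to these depths. He then learns the location and depth of each object he has reached. His final depths must sum to at most $h$, and he wins if he reaches all $k$ objects. All strategies are assumed measurable. We write $V_r$ for the supremum of the winning probabilities that he can guarantee with mixed $r$-round strategies, so that $V_1\le V_2\le\dots\le V$. Our upper bounds come from explicit mixed strategies for the Hider, so no minimax theorem is needed.

As an example, let $k=2$ and let $h\le (n+1)/2$ be an integer. Then $V=2h^2/(n(n+1))$ by \cite{Csoka}. In one round, digging $h$ random locations to depth $1$ wins with probability at least $h(h-1)/(n(n-1))$. Conversely, let the Hider use two distinct random locations and depths $x$ and $1-x$, with $x$ uniform on $(0,1)$. If these locations are dug to depths $d,d'\le1$, the Searcher wins with probability $\max\{0,d+d'-1\}\le dd'$. Summing over pairs of locations gives $V_1\le h^2/(n(n-1))$. So for large $h$, giving up adaptivity halves the value.

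\subsection{New results for one, two and three rounds}

\begin{thm}\label{thm:main}
Fix $c\in(0,1)$, and let $k\to\infty$. Uniformly over all $n$ and $h$ with $k^3\le h\le cn/k$, we have $V=(1-o(1))\,k!\,(h/n)^k$, and the ratios $V_r/V$ are as shown in Table \ref{tab:main}.
\end{thm}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}
\hline
Rounds $r$ & $V_r/V$\\ \hline
$1$ & $(1+o(1))/\sqrt{2\pi k}$\\
$2$ & between $k^{-1/10}(\log k)^{-7}$ and $k^{-1/10}(\log k)^{5}$ for large $k$\\
$3$ or more & $1-o(1)$\\ \hline
\end{tabular}
\caption{Share of the adaptive value that can be secured in $r$ rounds.}
\label{tab:main}
\end{table}

We treat the three rows in order of difficulty, in Lemmas \ref{lem:one}, \ref{lem:three} and \ref{lem:two}. These compare $V_r$ with $W$. Since $V_3\le V\le W$, together they prove the theorem. Before that, we fix notation and explain how the players' strategies will be described.

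From now on \emph{all depths are multiplied by $k$}, so the Hider's budget is $k$ and the Searcher's is $kh$. Throughout this section the hypotheses of Theorem \ref{thm:main} hold and $k$ is large. Error terms may depend on $c$, but are uniform in $n$, $h$ and the players' choices. We put $L=(\log k)^2$, so that $e^{\epsilon L}$ outgrows every power of $k$ for any fixed $\epsilon>0$. We write $\mu$ for the measure $e^{-x}dx$ on $(0,\infty)$.

We use three classical facts, all of which can be found in \cite{Petrov}.
\begin{description}
\item[Bernstein's inequality.] If $B$ is binomial with mean $b$, then $\P(|B-b|\ge t)\le2\exp(-t^2/(2b+t))$.
\item[The local limit theorem.] The sum of $N$ independent draws from a fixed bounded density of finite variance $v$ has density at most $(1+o(1))/\sqrt{2\pi Nv}$, as $N\to\infty$.
\item[Esseen's inequality \cite{Esseen}.] There is an absolute constant $C_E$ such that, if $Z,Z',Z_1,\dots,Z_N$ are independent and identically distributed and $J$ is an interval of length $|J|\ge1$, then
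\[
\P(Z_1+\dots+Z_N\in J)\le \frac{C_E\,|J|}{\sqrt{N\,\E\min\{1,(Z-Z')^2\}}}.
\]
\end{description}

\paragraph{Strategies for the Searcher.}
Let $\kappa=(1-k^{-4/3})kh/n$. Then $\kappa\le c$, and by Stirling's formula
\begin{equation}\label{eq:stirling}
W=(1+o(1))\sqrt{2\pi k}\;\kappa^ke^{-k}.
\end{equation}
A \emph{profile} is a non-increasing, left-continuous function $F:(0,k]\to[0,1/c]$ with $\int F\le1$. At the start, the Searcher gives each location an independent label, uniform on $[0,1/\kappa]$. To \emph{dig the profile $F$} is to dig each location through all the depths $x$ at which $F(x)$ is at least its label. A given location is then dug to depth at least $x$ with probability $\kappa F(x)$.

In a \emph{profile strategy} he digs profiles $F_1\le\dots\le F_r$ in the successive rounds. Each is chosen using only the earlier finds and independent randomization. In addition, in every round he digs to depth $k$ in each location where he found an object in an earlier round. He gives up if a round would exceed his budget.

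\begin{lemma}\label{lem:budget}
Against any placement, the winning probability of a profile strategy is at least $1-4k^{-1/3}$ times what it would be if the budget were ignored.
\end{lemma}

\begin{proof}
Run the strategy ignoring the budget. Condition on the labels of the occupied locations and on the independent randomization. These determine $F_r$ and whether the Searcher wins. The final depths of the empty locations are now independent and lie in $[0,k]$. Their sum has mean at most $n\kappa=kh-hk^{-1/3}$, and so variance at most $k^2h$. The occupied locations cost at most $k^2\le hk^{-1/3}/2$. By Chebyshev's inequality, the budget is exceeded with conditional probability at most $4k^{8/3}/h\le4k^{-1/3}$.
\end{proof}

We may therefore ignore the budget when computing the winning probabilities of profile strategies, and we do so below.

\paragraph{Strategies for the Hider.}
Let $\Delta=\{x\in(0,\infty)^k:\sum x_i\le k\}$, which has volume $k^k/k!$, and let $U$ be uniform on $\Delta$. Let $w$ be a bounded non-negative function that vanishes outside $\Delta$, with $\E w(U)>0$. The strategy $H(w)$ draws $x$ from the density proportional to $w$. It then buries the objects at depths $x_1,\dots,x_k$ in a uniformly random sequence of $k$ distinct locations. If $w$ is the indicator of a set $A$, we write $H(A)$.

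To evaluate $H(w)$, we attach a random vector to each pure $r$-round strategy. First extend the strategy arbitrarily to sequences of finds that no legal placement produces. Then enlarge its last round so that it always digs exactly $kh$ in total. Now run it while placing $k$ numbered objects, as follows. Suppose a round starts with remaining budget $B>0$ and digs new ground of total length $b$. Each object not yet placed is, independently and with probability $b/B$, placed at a uniform point of this new ground, and is reported to the strategy as found. After round $r$ every object has been placed. We call the vector $X=(X_1,\dots,X_k)$ of their depths the \emph{sample} of the strategy. It need not lie in $\Delta$.

\begin{lemma}\label{lem:volume}
For all $n\ge k$ and $h>0$, a pure strategy with sample $X$ wins against $H(w)$ with probability at most
\[
\frac{k!\,h^k}{n(n-1)\cdots(n-k+1)}\cdot\frac{\E w(X)}{\E w(U)}.
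\]
\end{lemma}

\begin{proof}
Consider a point of $(\{1,\dots,n\}\times(0,\infty))^k$ at which the strategy finds all $k$ objects. Let $B_0=kh,B_1,\dots$ be the remaining budgets during that search. In the density of our random placement at this point, an object found in round $t$ contributes the factor
\[
\frac{B_1}{B_0}\cdots\frac{B_{t-1}}{B_{t-2}}\cdot\frac1{B_{t-1}}=\frac1{kh}.
\]
So the random placement has density $(kh)^{-k}$ on the winning set. The density of $H(w)$ is everywhere at most
\[
\frac{1}{n(n-1)\cdots(n-k+1)}\cdot\frac{k!\,w(x)}{k^k\,\E w(U)}.
\]
Integrating this over the winning set gives the bound.
\end{proof}

In the range of Theorem \ref{thm:main} we have $n\ge k^4$, so the first factor in Lemma \ref{lem:volume} is $(1+o(1))W$.

A \emph{grid interval} is an interval $(a,b]\subseteq(0,L+1]$ whose endpoints are distinct multiples of $k^{-1/2}$. There are $O(kL^2)$ of them, and each satisfies $k|I|\ge\sqrt k$. For a list $x$ of depths, let $N_x(I)$ be the number of its entries in $I$. For fixed $\eta\in(0,1]$, let $A_\eta$ be the set of $x\in\Delta$ such that
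\begin{equation}\label{eq:typical}
\sum x_i\ge k-\eta,\qquad \max x_i\le L,\qquad |N_x(I)-k\mu(I)|\le L\sqrt{k|I|}\ \text{ for all grid intervals } I .
\end{equation}
For $k$ independent draws from $\mu$, Bernstein's inequality shows that the last two conditions fail with probability at most $ke^{-L}+O(kL^2e^{-L^2/3})$. The density of $U$ is at most $k!\,e^k/k^k=O(\sqrt k)$ times the density of such draws. The first condition holds for $U$ with probability $1-(1-\eta/k)^k$. Hence
\begin{equation}\label{eq:mass}
\P(U\in A_\eta)=1-e^{-\eta}+o(1).
\end{equation}

We begin with the non-adaptive game.

\begin{lemma}\label{lem:one}
$V_1=(1+o(1))W/\sqrt{2\pi k}$. The Searcher achieves this by digging the profile $e^{-x}$, and the Hider by using $H(A_\eta)$ with $\eta$ tending slowly to $0$.
\end{lemma}

\begin{proof}
Suppose $j$ locations are occupied, with deepest objects at depths $y_1,\dots,y_j$. The profile $e^{-x}$ wins with probability $\kappa^je^{-\sum y_i}\ge\kappa^ke^{-k}$. The lower bound follows from (\ref{eq:stirling}).

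For the upper bound we show that, for fixed $\eta$, the sample of any one-round strategy satisfies
\begin{equation}\label{eq:one}
\P(X\in A_\eta)\le(1+o(1))\,\eta/\sqrt{2\pi k}.
\end{equation}
This suffices by Lemma \ref{lem:volume} and (\ref{eq:mass}), because $\eta/(1-e^{-\eta})\to1$ as $\eta\to0$.

The $X_i$ are independent with a common density $f$. This density is non-increasing, since $f(x)$ is proportional to the number of locations dug to depth at least $x$. We may assume that $\P(X\in A_\eta)\ge1/k$. For each grid interval $I$, the inequality $|N_X(I)-k\int_If|\le L\sqrt k$ fails with probability less than $1/k$, so it holds at some point of $A_\eta$. Therefore $\int_If=\mu(I)+o(1)$, uniformly over grid intervals.

Fix a small $\epsilon>0$ and a large $b$. For $0<x\le b$, choose a grid interval $I\subseteq[x,x+\epsilon]$ of length at least $\epsilon/2$. For large $k$,
\[
f(x)\ge\frac1{|I|}\int_If\ge e^{-x-\epsilon}-o(1)\ge e^{-x-2\epsilon}.
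\]
So $f$ is a mixture that gives weight $\beta=e^{-2\epsilon}(1-e^{-b})$ to the law $\mu$ conditioned on $(0,b]$. Let $v_b$ be the variance of that law. Except with exponentially small probability, at least $(\beta-\epsilon)k$ of the $X_i$ are drawn from it. Condition on which ones these are and on the values of the others. The local limit theorem then gives
\[
\P\Big(k-\eta\le\sum X_i\le k\Big)\le\frac{(1+o(1))\,\eta}{\sqrt{2\pi(\beta-\epsilon)kv_b}}.
\]
As $\epsilon\to0$ and $b\to\infty$ we have $(\beta-\epsilon)v_b\to1$, which proves (\ref{eq:one}).
\end{proof}

We now allow further rounds. Given a placement, number its occupied locations $1,\dots,j$. Let $x_i$ be the depth of the \emph{shallowest} object in location $i$, and let $s=\sum x_i\le k$. We say that location $i$ is \emph{discovered} when depth $x_i$ is reached there. Put
\[
\delta=k^{-1/5},\qquad g_a(x)=\frac1\delta\max\Big\{0,\,1-\frac{|x-a|}\delta\Big\}\quad(1\le a\le2).
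\]
Thus $g_a$ is a probability density concentrated on a thin layer around depth $a$. For a sufficiently large absolute constant $C$, we call the placement \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] $j\ge k-L$, $\ s\ge k-L$ and $\max x_i\le L$.
\item[(R2)] $\left|\sum(1-x_i)^2-k\right|\le CL^3\sqrt k$.
\item[(R3)] For every $a\in[1,2]$,
\[
\Big|\sum g_a(x_i)e^{x_i}-k\Big|\le CL\sqrt{k/\delta}\qquad\text{and}\qquad\Big|\sum(x_i-a)g_a(x_i)e^{x_i}\Big|\le CL\sqrt{k\delta}.
\]
\end{enumerate}
The other placements are poor choices for the Hider.

\begin{lemma}\label{lem:irregular}
There is a two-round profile strategy that wins with probability at least $k^2\kappa^ke^{-k}$ against every placement that is not regular.
\end{lemma}

\begin{proof}
Taking $F_1=F_2=F$ wins with probability $\kappa^j\prod F(x_i)$. We list $O(k^2)$ profiles such that, for each placement that is not regular, one of them makes this at least $k^5\kappa^ke^{-k}$. The Searcher then chooses uniformly from the list.

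The first profile is $F(x)=(1-1/k)e^{-x}+k^{-2}$. It satisfies
\[
\kappa^j\prod F(x_i)\ge\tfrac14\,\kappa^ke^{-k}\cdot c^{-(k-j)}\cdot e^{k-s}\cdot\max\{1,\,k^{-2}e^{\max x_i}\}.
\]
Each of the last three factors is at least $1$. If (R1) fails, one of them outgrows every power of $k$. So we may assume (R1).

Let $\delta\le v\le1$. Let $\phi$ be a function with $|\phi|\le1$, Lipschitz constant at most $1/\delta$, and $\int\phi^2d\mu\le v$. Put $t=L/\sqrt{kv}$, so that $t\le\delta$, and define
\[
F_\pm(x)=e^{-x\pm t\phi(x)}\Big/\int e^{\pm t\phi}\,d\mu .
\]
These functions are non-increasing and at most $e^{2t}\le1/c$, so they are profiles. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\log\int e^{\pm t\phi}d\mu\le\pm t\int\phi\,d\mu+t^2v$. Hence
\[
\prod F_\pm(x_i)\ge e^{-k}\exp\Big(\pm t\Big(\sum\phi(x_i)-j\int\phi\,d\mu\Big)-L^2\Big).
\]
So one of $F_\pm$ wins with probability at least $e^{L^2}\kappa^ke^{-k}$, unless
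\begin{equation}\label{eq:test}
\Big|\sum\phi(x_i)-j\int\phi\,d\mu\Big|\le2L\sqrt{kv}.
\end{equation}

We add $F_\pm$ to the list for the following choices of $\phi$. First take $\phi(x)=(1-\min\{x,L\})^2/L^2$ and $v=1$. Here $L^2\int\phi\,d\mu=1+O(L^2e^{-L})$, so (R1) and (\ref{eq:test}) imply (R2). Next, for each multiple $a$ of $k^{-2}$ in $[1,2]$, take $v=\delta$ and the two functions
\[
\delta g_a(x)e^{x-3}\qquad\text{and}\qquad(x-a)g_a(x)e^{x-3}.
\]
They meet the conditions on $\phi$, because $e^{x-3}\le1/2$ on their support. Their integrals against $\mu$ are $\delta e^{-3}$ and $0$. Moving $a$ by at most $k^{-2}$ changes either sum $\sum\phi(x_i)$ by $O(1/(k\delta))$. So (R1) and (\ref{eq:test}) imply (R3) for all $a$.
\end{proof}

Against regular placements the Searcher uses the parameters
\[
m=k^{2/5}/L^2,\qquad q=m/k,\qquad p=L^2/\sqrt k,\qquad\gamma=L^{-1/2}.
\]
For $|u|\le p/L$ and $a\in[1,2]$, define on $(0,L]$ the non-negative functions
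\[
f_1(x)=(1-p-q)e^{-x},\qquad f_2^u(x)=\big(p+u(1-x)\big)e^{-x},\qquad f_3^a(x)=q\,g_a(x),
\]
and let them vanish beyond $L$. Put $F_1=f_1$, $F_2^u=f_1+f_2^u$ and $F_3^{u,a}=F_2^u+f_3^a$.

These are profiles. All three are at most $1+o(1)$. On $(0,L)$ the derivative of $F_2^u$ is at most $-e^{-x}/2$, while $f_3^a$ is supported in $(0,3)$ and has Lipschitz constant $q/\delta^2=o(1)$. Finally, $\int f_3^a=q$ and $\int F_2^u=(1-q)(1-e^{-L})+uLe^{-L}\le1-q$.

Let $\psi$ be the probability density $\psi(y)=e^{y-k-\gamma}$ on $(-\infty,k+\gamma]$. It describes the Searcher's guess at the total depth $s$.

\begin{lemma}\label{lem:three}
$V_3\ge(1-o(1))W$. To achieve this, the Searcher uses the strategy of Lemma \ref{lem:irregular} with probability $1/k$. Otherwise he uses the following profile strategy, giving up if $u$ or $a$ falls outside its permitted range.
\begin{description}
\item[Round 1:] Dig $F_1$. Let $S_1$ be the set of locations discovered, and put $R=\sum_{i\in S_1}(x_i-1)$.
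\item[Round 2:] Draw $u$ uniformly from $[R/k,(R+m)/k]$ and dig $F_2^u$. Let $S_2$ be the set of locations newly discovered.
\item[Round 3:] Let $M$ be the number of objects still missing. If $M>0$, draw $y$ from $\psi$, put $a=\big(y-\sum_{i\in S_1\cup S_2}x_i\big)/M$, and dig $F_3^{u,a}$.
\end{description}
\end{lemma}

\begin{proof}
Against a placement that is not regular, the Searcher wins with probability at least $k\kappa^ke^{-k}\ge W$. So fix a regular placement.

Call a partition $(S_1,S_2,S_3)$ of $\{1,\dots,j\}$ \emph{admissible} if $S_3\ne\emptyset$ and $S_1$ contains every location with more than one object. Suppose that the locations discovered in the three rounds form an admissible partition. The locations in $S_1$ are emptied in Round 2, so $M=|S_3|$ and the Searcher wins. Put $D=\sum_{i\in S_3}(a-x_i)$, so that $y=s+D$. The product of the densities from which $u$ and $a$ are drawn is then
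\[
K=\frac km\,\mathbf 1[0\le ku-R\le m]\cdot|S_3|\,\psi(s+D).
\]
We set $K=0$ for partitions that are not admissible. The labels are independent, so the winning probability is at least
\[
\kappa^j\sum_{(S_1,S_2,S_3)}\iint K\prod_{i\in S_1}f_1(x_i)\prod_{i\in S_2}f_2^u(x_i)\prod_{i\in S_3}f_3^a(x_i)\,da\,du,
\]
where the integral is over $|u|\le p/L$ and $1\le a\le2$. Exchanging the sum and the integral, we rewrite this as
\begin{equation}\label{eq:win}
\kappa^j\iint\E_{u,a}[K]\,\prod_{i=1}^jF_3^{u,a}(x_i)\,da\,du .
\end{equation}
Under $\E_{u,a}$ the parameters $u$ and $a$ are \emph{fixed}. Each $i$ independently joins $S_1$, $S_2$ or $S_3$, with probabilities proportional to $f_1(x_i)$, $f_2^u(x_i)$ and $f_3^a(x_i)$. We estimate the two factors in (\ref{eq:win}), uniformly for $|u|\le p/L$ and $a\in[1+\gamma,2-\gamma]$.

\medskip\noindent\textbf{The product.}
Let $G_i=g_a(x_i)e^{x_i}$, so that $0\le G_i=O(1/\delta)$. Then $F_3^{u,a}(x_i)=e^{-x_i}(1+w_i)$, where
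\[
w_i=u(1-x_i)+q(G_i-1),\qquad|w_i|\le p+O(q/\delta)=O(k^{-2/5}).
\]
By (R1) we have $|j-s|\le L$. With (R2) and (R3), this gives
\begin{align*}
\sum w_i&=u(j-s)+O\big(qL\sqrt{k/\delta}\big)=O(1/L),\\
\sum q^2(G_i-1)^2&=O(q^2k/\delta)=O(L^{-4}),\\
\sum u^2(1-x_i)^2&=(1+o(1))ku^2.
\end{align*}
The inequality $(\alpha+\beta)^2\le(1+1/L)\alpha^2+(1+L)\beta^2$ now shows that $\sum w_i^2\le(1+o(1))ku^2+o(1)$. Expanding $\log(1+w_i)$ to second order, we obtain
\begin{equation}\label{eq:product}
\prod F_3^{u,a}(x_i)\ge(1-o(1))\,e^{-s}\,e^{-(1+o(1))ku^2/2}.
\end{equation}

\medskip\noindent\textbf{The expectation.}
Location $i$ joins $S_2$ and $S_3$ with respective probabilities
\[
\big(p+u(1-x_i)\big)\big(1+O(k^{-2/5})\big)\qquad\text{and}\qquad qG_i\big(1+O(k^{-2/5})\big).
\]
Both are $O(k^{-2/5})$. At most $k-j\le L$ locations hold more than one object, so with probability $1-o(1)$ they all join $S_1$. Put $T=\sum_{i\in S_2}(1-x_i)$. By regularity,
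\begin{align*}
\E_{u,a}|S_3|&=q\sum G_i+O(mk^{-2/5})=m+O(1),\\
\E_{u,a}D&=q\sum(a-x_i)G_i+O(\delta mk^{-2/5})=O(k^{-1/5}),\\
\E_{u,a}T&=p(j-s)+u\sum(1-x_i)^2+O(kpL\,k^{-2/5})=ku+O(k^{1/10}L^3).
\end{align*}
The three variances are $O(m)$, $O(m\delta^2)=O(L^{-2})$ and $O(kpL^2)=O(k^{1/2}L^4)$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\big||S_3|-m\big|\le k^{3/10},\qquad|D|\le\gamma,\qquad|T-ku|\le k^{3/10}.
\end{equation}
From the definitions, $R=(s-j)+T+D-(a-1)|S_3|$. So (\ref{eq:good}) gives
\[
ku-R=(a-1)m+O(k^{3/10}),
\]
which lies in $[0,m]$ because $k^{3/10}=o(\gamma m)$. Also $s+D\le k+\gamma$, so $\psi(s+D)\ge e^{s-k-2\gamma}$. Therefore $\E_{u,a}[K]\ge(1-o(1))\,k\,e^{s-k}$.

\medskip
Insert this bound and (\ref{eq:product}) into (\ref{eq:win}). Since $\kappa^j\ge\kappa^k$, the winning probability is at least
\[
(1-o(1))\,\kappa^ke^{-k}\,k\int_{-L/\sqrt k}^{L/\sqrt k}e^{-(1+o(1))ku^2/2}\,du=(1-o(1))\sqrt{2\pi k}\;\kappa^ke^{-k}.
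\]
By (\ref{eq:stirling}) this is $(1-o(1))W$.
\end{proof}

With two rounds the Searcher has to do without the correction $u$. The main work is to show that nothing substantially better is available to him.

\begin{lemma}\label{lem:two}
We have
\[
(1-o(1))\frac{k^{-1/10}}{\sqrt{2\pi}\,L^3}\le\frac{V_2}W=O\big(k^{-1/10}L^{11/5}\big).
\]
The Hider achieves the upper bound with $H(A_1)$. For the lower bound, the Searcher uses the strategy of Lemma \ref{lem:irregular} with probability $1/k$. Otherwise he draws an integer $j'$ uniformly from $[k-L,k]$ and uses the following profile strategy.
\begin{description}
\item[Round 1:] Dig $F_2^0$. Let $S$ be the set of locations discovered.
\item[Round 2:] Draw $y$ from $\psi$, put $a=\big(y-\sum_{i\in S}x_i\big)/(j'-|S|)$, and dig $F_3^{0,a}$. Give up instead if $j'\le|S|$ or $a\notin[1,2]$.
\end{description}
\end{lemma}

\begin{proof}
For the lower bound we may again assume that the placement is regular. Then $j'=j$ with probability at least $1/(L+1)$. In that case split $S$ into the set $S_1$ of locations that $F_1$ alone would discover and the remainder $S_2$. Formula (\ref{eq:win}) applies with $u=0$, with no integral over $u$, and with $K=|S_3|\psi(s+D)$ for admissible partitions. By (\ref{eq:product}) and (\ref{eq:good}), it is at least $(1-o(1))\,m\,\kappa^ke^{-k}$. The lower bound follows from (\ref{eq:stirling}).

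For the upper bound, by Lemma \ref{lem:volume} and (\ref{eq:mass}) we must show that the sample of any pure two-round strategy satisfies
\begin{equation}\label{eq:two}
\P(X\in A_1)=O\big(k^{-1/10}L^{11/5}\big).
\end{equation}
In the construction of $X$, let $Y$ be the list of depths placed in the first round, and let $M$ be the number of objects left. Both $M$ and $N_Y(I)$ are binomial. Write $\bar M$ and $\nu(I)$ for their means. Given the outcome of the first round, the remaining depths $Z_1,\dots,Z_M$ are independent and identically distributed. Let $Q$ be the conditional probability that $X\in A_1$.

Call an outcome of the first round \emph{ordinary} if
\[
|M-\bar M|\le\bar M/10+L\qquad\text{and}\qquad|N_Y(I)-\nu(I)|\le L\sqrt{\nu(I)+k|I|}\ \text{ for all grid intervals }I.
\]
By Bernstein's inequality this fails with probability at most $1/k$. For $1\le\sigma\le k^{1/10}$, let $\mathcal B_\sigma$ be the set of ordinary outcomes with $Q\ge1/\sigma$. We claim that
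\begin{equation}\label{eq:claim}
\P(\mathcal B_\sigma)=O\big(\sigma^{2/5}k^{-1/10}L^{11/5}+\sigma k^{-2/15}L^{4/3}\big).
\end{equation}
This implies (\ref{eq:two}), since
\[
\E Q\le\frac1k+k^{-1/10}+\int_{k^{-1/10}}^1\P(\mathcal B_{1/t})\,dt=O\big(k^{-1/10}L^{11/5}+k^{-2/15}L^{4/3}\log k\big).
\]
To prove the claim, fix $\sigma$ and assume that $\mathcal B_\sigma$ is not empty.

\medskip\noindent\textbf{Step 1: each outcome in $\mathcal B_\sigma$ has a clustered completion.}
We show that for each such outcome there is a list $z$ of $M$ depths, with mean $\bar z$, such that
\begin{equation}\label{eq:cluster}
(Y,z)\in A_1\qquad\text{and}\qquad\sum(z_i-\bar z)^2\le\tau^2,\qquad\text{where }\tau=(2C_E^2+1)^{1/2}\sigma L.
\end{equation}
This is trivial if $M=0$. Otherwise, $X\in A_1$ confines $\sum Z_i$ to an interval of length $1$. Esseen's inequality therefore gives $M\,\E\min\{1,(Z-Z')^2\}\le C_E^2\sigma^2$, where $Z,Z'$ are independent copies of $Z_1$. So for some number $b$, the sum $\Lambda=\sum\min\{1,(Z_i-b)^2\}$ has mean at most $C_E^2\sigma^2$. As $e^y\le1+2y$ on $[0,1]$, we have $\E e^\Lambda\le\exp(2C_E^2\sigma^2)$, and hence
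\[
\P\big(\Lambda>(2C_E^2+1)\sigma^2\big)\le e^{-\sigma^2}<1/\sigma\le Q.
\]
Thus some $z$ satisfies both $(Y,z)\in A_1$ and $\Lambda\le(2C_E^2+1)\sigma^2$. Its entries lie in $(0,L]$. If $b'$ is the point of $[0,L]$ nearest to $b$, then $\sum(z_i-\bar z)^2\le\sum(z_i-b')^2\le L^2\Lambda$. This proves (\ref{eq:cluster}). We fix one such completion for each outcome.

\medskip\noindent\textbf{Step 2: all completions have nearly the same histogram.}
Let $I$ be a grid interval. By (\ref{eq:typical}), both $N_Y(I)$ and $N_z(I)$ are at most $2k|I|$. The outcome is ordinary and $k|I|\ge\sqrt k$, so it follows that $\nu(I)\le3k|I|$. Therefore $|N_Y(I)-\nu(I)|\le2L\sqrt{k|I|}$, and (\ref{eq:typical}) gives
\begin{equation}\label{eq:hist}
\big|N_z(I)-\big(k\mu(I)-\nu(I)\big)\big|\le3L\sqrt{k|I|}.
\end{equation}
The number $k\mu(I)-\nu(I)$ does not depend on the outcome.

\medskip\noindent\textbf{Step 3: the first round must hit a fixed window.}
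We show that $\bar M=o(k)$, and we find constants $a_0$ and $\omega\ge1$ such that every outcome in $\mathcal B_\sigma$ satisfies
\begin{equation}\label{eq:window}
\Big|\sum Y_i+Ma_0-k\Big|\le\omega .
\end{equation}
Put $M_*=(1600L^2k\tau)^{2/5}=O(\sigma^{2/5}k^{2/5}L^{6/5})$. There are two cases.

\begin{description}
\item[Case (a): $\bar M\le M_*$.] Then $\bar M=o(k)$ and $M\le2M_*$. Since $0\le\sum z_i\le ML$, we may take $a_0=0$ and $\omega=1+2M_*L=O(\sigma^{2/5}k^{2/5}L^{11/5})$.

\item[Case (b): $\bar M>M_*$.] Then $0.8\bar M\le M\le1.2\bar M$. Put $d=4\tau/\sqrt{\bar M}$, and note that $d\ge k^{-1/2}$. By (\ref{eq:cluster}), all but at most $\bar M/16$ entries of any completion lie within $d$ of its mean.

Pick one outcome in $\mathcal B_\sigma$, with completion $z^0$, and let $a_0$ be the mean of $z^0$. Choose a grid interval $I\subseteq[a_0-2d,a_0+2d]$ that contains $[a_0-d,a_0+d]\cap(0,L]$. Then
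\[
0.7\bar M\le N_{z^0}(I)\le2k|I|\le8kd.
\]
Hence $\bar M=O((k\tau)^{2/3})=O(k^{11/15}L^{2/3})$, which is $o(k)$.

Suppose the completion $z$ of another outcome had $|\bar z-a_0|>3d$. Then $N_z(I)\le\bar M/16$. Applying (\ref{eq:hist}) to both $z^0$ and $z$ would give $0.6\bar M\le12L\sqrt{kd}$. This rearranges to $\bar M\le M_*$, a contradiction. So $|\bar z-a_0|\le3d$ for every outcome in $\mathcal B_\sigma$, and (\ref{eq:window}) holds with
\[
\omega=1+4d\bar M=O\big(\tau\sqrt{\bar M}\big)=O\big(\sigma k^{11/30}L^{4/3}\big).
\]
\end{description}

\noindent\textbf{Step 4: the window is unlikely to be hit.}
The quantity $\sum Y_i+Ma_0$ is a sum of $k$ independent, identically distributed terms: each object contributes its depth if it is placed in the first round, and $a_0$ otherwise. Every completion has $M=o(k)$ entries, so (\ref{eq:hist}) gives $\nu(I)\ge k\mu(I)-o(k)$ for all grid intervals. Thus each term lies in $[0,1]$ with probability at least $1/2$, and in $[2,3]$ with probability at least $1/20$. Two independent terms then differ by at least $1$ with probability at least $1/20$. By Esseen's inequality, the event (\ref{eq:window}) has probability $O(\omega/\sqrt k)$. The two values of $\omega$ give the two terms of (\ref{eq:claim}).
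\end{proof}

Since $L^3=(\log k)^6$ and $L^{11/5}=(\log k)^{22/5}$, the proof of Theorem \ref{thm:main} is complete.

\section{More general results}\label{sec:general}

We now drop the assumptions of Theorem \ref{thm:main} and give two results that mark its limits. The first shows that the error term for three rounds cannot be removed by letting $n$ and $h$ grow, nor by allowing any number of rounds below $k$.

\begin{proposition}\label{prop:exact}
For every $k\ge2$ there is an $\epsilon_k>0$ such that, for all $n\ge k$ and $h>0$,
\[
V_{k-1}\le(1-\epsilon_k)\frac{k!\,h^k}{n(n-1)\cdots(n-k+1)}.
\]
In particular, if $k$ is fixed, $h\to\infty$ and $n/h\to\lambda\in[k,\infty)$, then $\limsup V_{k-1}/V\le1-\epsilon_k$.
\end{proposition}

\begin{proof}
Let $\xi_1<\dots<\xi_k$ have sum $k$, with $\xi_i$ proportional to $1-(2k)^{-i}$. For each $i<k$ we have $\xi_{i+1}-\xi_i>\sum_{l>i+1}(\xi_l-\xi_{i+1})$, which is equivalent to
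\begin{equation}\label{eq:xi}
\xi_1+\dots+\xi_{i-1}+(k-i+1)\xi_{i+1}>k.
\end{equation}
Choose $\rho\in(0,\xi_1)$ so small that (\ref{eq:xi}) remains true when every $\xi_l$ is replaced by $\xi_l-\rho$. Let $A=\prod_l(\xi_l-\rho,\xi_l)\subseteq\Delta$, and let $\alpha=\P(U\in A)>0$.

Let $X$ be the sample of a pure strategy with $k-1$ rounds, and put $P=\P(X\in A)$. For $t,i<k$, consider the event that the objects placed before round $t$ are exactly $1,\dots,i-1$, with each such object $l$ deeper than $\xi_l-\rho$. On this event, let $\beta_{t,i}$ be the probability, given the earlier rounds, that a given remaining object is placed in round $t$ deeper than $\xi_{i+1}-\rho$. Off this event, put $\beta_{t,i}=0$.

There are fewer rounds than objects, so some round places an object other than the lowest-numbered one remaining. Looking at the first such round, we see that $P\le k\sum_{t,i}\E\beta_{t,i}$. Hence $\E\beta_{t,i}\ge P/k^3$ for some $t$ and $i$. If the event above occurs and \emph{all} the remaining objects are placed in round $t$ deeper than $\xi_{i+1}-\rho$, then $X\notin\Delta$, by the choice of $\rho$. So by Jensen's inequality,
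\[
\P(X\notin\Delta)\ge\E\big[\beta_{t,i}^{\,k}\big]\ge(P/k^3)^k.
\]

Now apply Lemma \ref{lem:volume} with $w=\mathbf 1_\Delta+\theta\mathbf 1_A$, where $\theta=(\alpha/(2k^3))^k$. We have $\E w(U)=1+\theta\alpha$ and $\E w(X)\le1-(P/k^3)^k+\theta P$. The last expression is at most $1+\theta\alpha/2$ if $P\le\alpha/2$, and at most $1$ otherwise. This gives the bound with $1-\epsilon_k=(1+\theta\alpha/2)/(1+\theta\alpha)$. The final statement follows because $V\to k!/\lambda^k$ by \cite{Csoka}.
\end{proof}

The second result shows that Theorem \ref{thm:main} needs some lower bound on $h$. Cs\'oka and Lidbetter \cite{CL} proved that $V=1/\binom{n+k-1}k$ when $1\le h<1+1/k$. At the left end of this interval, no finite number of rounds recovers any of that value.

\begin{proposition}
If $h=1$ and $n,k\ge2$, then $V_r=0$ for every $r$.
\end{proposition}

\begin{proof}
The Hider draws $x$ uniformly from $(0,k)$. He buries one object at depth $x$ in the first location and all the others at depth $k-x$ in the second. Up to and including the round of its first find, a pure $r$-round strategy names depths from a fixed finite set. So with probability $1$, it either finds nothing or digs strictly past an object. The players have equal budgets, so the Searcher then cannot reach all the objects.
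\end{proof}

\section{Conclusion and variants}

For many objects, and in the range $k^3\le h\le cn/k$, adaptivity is worth exactly the factor $\sqrt{2\pi k}$ of Stirling's formula, to first order. Two changes of plan collect almost all of it, and one change does not. The last round of our strategies is spent mostly on deepening existing holes through a thin layer. It would therefore be interesting to combine a limit on rounds with the variant mentioned in \cite{CL}, in which the Searcher may not go back to a location.

Several other questions remain. We have not determined the logarithmic factor for two rounds, and we have not tried to find the weakest lower bound on $h$ under which Theorem \ref{thm:main} holds. For fixed $k$, Proposition \ref{prop:exact} leaves open whether any finite number of rounds attains the limiting value $k!/\lambda^k$.

Finally, our last round relies on the Searcher knowing how many occupied locations remain. The assumption $kh\le cn$ makes this possible, because the Hider pays a constant factor for each location that he declines to use. When $kh$ is much larger than $n$ he has objects to spare, and can use them to disguise the number of his caches. Our proofs do not cover that range, and the number of rounds needed there may be different.

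\begin{thebibliography}{99}

\bibitem{AJS}
M. Aldridge, O. Johnson, and J. Scarlett, Group testing: an information theory perspective, arXiv:1902.06002 (2019).

\bibitem{AFLC}
S. Alpern, R. Fokkink, T. Lidbetter, and N. S. Clayton, A search game model of the scatter hoarder's problem, J. R. Soc. Interface 9 (2012), 869--879.

\bibitem{AFOL}
S. Alpern, R. Fokkink, J. Op Den Kelder, and T. Lidbetter, Disperse or unite? A mathematical model of coordinated attack, Lecture Notes in Comput. Sci. 6442, Springer, 2010, 220--233.

\bibitem{CGHL}
A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, Optimal group testing, arXiv:1911.02287 (2019).

\bibitem{Csoka}
E. Cs\'oka, Limit theory of discrete mathematics problems, arXiv:1505.06984 (2015).

\bibitem{CL}
E. Cs\'oka and T. Lidbetter, The solution to an open problem for a caching game, Nav Res Log 63 (2016), 23--31.

\bibitem{Esseen}
C. G. Esseen, On the concentration function of a sum of independent random variables, Z. Wahrscheinlichkeitstheorie verw. Geb. 9 (1968), 290--308.

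\bibitem{GV}
D. Gerbner and M. Vizer, Rounds in a combinatorial search problem, arXiv:1611.10133 (2016).

\bibitem{JMSZ}
\'A. J\'anosik, C. Mikl\'os, D. G. Simon, and K. Z\'olomy, Discrete and continuous caching games, arXiv:2310.13777 (2023).

\bibitem{Palvolgyi}
D. P\'alv\"olgyi, All or nothing caching games with bounded queries, arXiv:1702.00635 (2017).

\bibitem{Petrov}
V. V. Petrov, Sums of Independent Random Variables, Springer, Berlin, 1975.

\bibitem{Scarlett}
J. Scarlett, Noisy adaptive group testing: bounds and algorithms, arXiv:1803.05099 (2018).

\bibitem{SV}
G. Shafer and V. Vovk, Probability and Finance: It's Only a Game!, Wiley, New York, 2001.

\end{thebibliography}
\end{document}
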